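\documentclass[3p,authoryear]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{Theorem}{Theorem}
\newtheorem{Definition}{Definition}
\newtheorem{Proposition}[Definition]{Proposition}
\newtheorem{Lemma}[Definition]{Lemma}
\newtheorem{Corollary}[Definition]{Corollary}
\newtheorem{Remark}[Definition]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\fC}{\mathfrak{C}}
\newcommand{\me}{\mathrm{e}}
\newcommand{\bi}{\mathbf{i}}
\newcommand{\diff}{\mathrm{diff}}
\newcommand{\imp}{\mathrm{imp}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\begin{frontmatter}
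\title{State estimation under continuous-time Markovian switching:\\ exact conditions for switched DAEs and a finite test for switched ODEs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
State estimation is studied for switched linear differential-algebraic equations (DAEs) with regular modes, driven by an observed, irreducible, finite Markov chain in continuous time. No mode is assumed to be detectable. Under nondegenerate Gaussian noise, some estimator has a bounded $p$-th error moment if, and only if, the trajectories which produce no output (Dirac impulses included) vanish in $p$-th mean. For switched ordinary differential equations (ODEs) we reduce this property to an explicit test. In mean square it consists of one system of linear matrix inequalities for each subset of modes, posed on the subspace which these modes jointly leave unobserved. The test decides whether the Kalman--Bucy filter of a continuous-time Markov jump linear system has bounded mean covariance, the critical case included, and this decision problem is coNP-complete. A finite test is also obtained for DAEs whose modes occur in cyclic order or have nonderogatory unobservable dynamics. We deduce the tail exponent of the stationary covariance and, for inputs acting on the differential part, a characterization of mean-square stabilizability by output feedback.
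\end{abstract}
\end{frontmatter}

\section{Introduction}

When the topology of a circuit or a power network changes, its algebraic constraints change together with its dynamics. Such systems are described by switched differential-algebraic equations (DAEs)
\begin{equation}\label{eq:sys}
E_\sigma\dot x=A_\sigma x+B_\sigma u,\qquad y=C_\sigma x,
\end{equation}
with state $x$ of dimension $n$, known input $u$, measured output $y$, and a right-continuous switching signal $\sigma:[0,\infty)\to\{1,\dots,m\}$ with switching times $t_1<t_2<\cdots$. Faults and repairs occur at random, and we therefore take $\sigma$ to be a Markov chain whose past is known to the observer. For $E_i=I$, equation \eqref{eq:sys} is a switched ordinary differential equation (ODE), known as a continuous-time Markov jump linear system. We ask for which data \emph{any} estimator can keep the error bounded in mean square, or in another moment.

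For a fixed signal, the state may be recoverable although no single mode is observable \citep{SunGe02,TanwShim13}. \citet{TanwTren17} characterized this property for switched DAEs under the name of determinability, using the constraints, the smooth output and the Dirac impulses in the output. They also constructed an observer which resets a system copy. They proposed two further questions: whether detectability suffices for estimation, and whether such ideas yield stabilizing controllers. The first was answered under a uniform interval-wise assumption in \citep{TanwTren19}. The conditions in both papers involve the individual switching times. They do not decide whether error moments stay bounded when these times are random, because rare signals can hide an unstable state for a long time, or reveal it very weakly.

Two detectability notions are customary for Markov jump linear systems. Mean-square detectability asks for Luenberger gains that depend only on the current mode \citep{CostFrag13}. Weak detectability concerns the trajectories whose output vanishes with probability one \citep{CostVal02}. For our question the former is only sufficient and the latter only necessary, see Section~\ref{sec:examples}. Almost sure results for random coefficients were obtained by \citet{Boug93} and \citet{WangYin23}. Sharp moment thresholds have mainly been sought for discrete-time filters with lost measurements, starting with \citet{Sino04}. The closest result known to us is due to \citet{Mare19}. It allows a general random measurement equation and leaves only the critical case open, but the state matrix is constant, and the criterion is built on its Jordan form.

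Here the dynamics, the sensors and the constraints all switch. For switched ODEs with nondegenerate noise our answer is as follows. Given a set $S$ of modes, let $\cU_S$ be the largest subspace which is invariant under $A_i$ and annihilated by $C_i$ for all $i\in S$. \emph{The state can be estimated with bounded mean-square error if, and only if, for every $S$ the system restricted to $\cU_S$, and set to zero when $\sigma$ leaves $S$, is mean-square stable.}

\section{Contribution and Layout}

The results are organized around one number $\omega_p$, the growth rate of the $p$-th moment of the trajectories that produce no output.

\begin{itemize}[leftmargin=*]
\item Section~\ref{sec:cond} computes $\omega_p$. Theorem~\ref{thm:finite} identifies it, for even $p$, with the spectral abscissa of a matrix whenever a certain subspace recursion produces finitely many subspaces. This holds for all ODEs, for all DAEs with a cyclic mode order, and for DAEs with nonderogatory unobservable dynamics. Theorem~\ref{thm:ode} gives the subset formula for ODEs and all $p>0$.
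\item Section~\ref{sec:design} applies to all switched DAEs with regular modes. Theorem~\ref{thm:observer} shows that $\omega_p$ is the infimum of the error exponents of all estimators. Theorem~\ref{thm:main} shows that $\omega_p<0$ is necessary and sufficient for bounded error moments under nondegenerate noise. Theorem~\ref{thm:tail} gives the tail exponent of the optimal covariance.
\item Section~\ref{sec:control} characterizes stabilizability by output feedback.
\end{itemize}

Several ingredients have precedents. The locally unobservable spaces and the system copy with resets are those of \citet{TanwTren17}, and the correction is propagated from the start of the window as in \citep{TanwTren19}. Analyticity in the switching times is the usual route to generic observability \citep{SunGe02,PetrTanw15}, and \citet{ParkSaha11} used random sampling times to remove resonances in intermittent filtering. An operator indexed by kernels of observability matrices appears in \citep{Mare19}. One compactness step follows the uniformity lemma of \citet{Feni71}.

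\section{Preliminaries}

\subsection{Solutions of the Switched DAE}

\begin{enumerate}[label=\textbf{(A-\arabic*)},leftmargin=3.5em]
\item Each pair $(E_i,A_i)$ is regular, i.e.\ $\det(sE_i-A_i)\not\equiv0$.
\end{enumerate}
There are then invertible $S_i,T_i$ with $S_iE_iT_i=\diag(I,N_i)$ and $S_iA_iT_i=\diag(J_i,I)$, where $N_i$ is nilpotent. Put
\[
\Pi_i=T_i\diag(I,0)T_i^{-1},\quad A_i^\diff=T_i\diag(J_i,0)T_i^{-1},\quad E_i^\imp=T_i\diag(0,N_i)T_i^{-1},
\]
and let $\fC_i=\im\Pi_i$ be the consistency space. Solutions are piecewise-smooth distributions \citep{Tren09}, and we write $x(t)$ for $x(t^+)$. We need only the following description for $u=0$ \citep[Section~3.2]{TanwTren17}. While mode $i$ is active, $x\in\fC_i$ and $\dot x=A_i^\diff x$. A switch to mode $j$ at time $t$ gives
\[
x(t)=\Pi_jx(t^-),\qquad y[t]=-\sum_{l=0}^{n-2}C_j(E_j^\imp)^{l+1}x(t^-)\,\delta_t^{(l)},
\]
where $y[t]$ is the impulsive part of the output. We denote the stacked vector of its coefficients by $H_jx(t^-)$. For an ODE, $\Pi_j=I$ and $H_j=0$. Subtracting a system copy removes a known input, so we take $u=0$ until Section~\ref{sec:control}.

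Let $\langle V\mid A\rangle$ be the largest $A$-invariant subspace contained in $V$. The unobservable space of mode $i$ is
\[
\cU_i=\langle\fC_i\cap\ker C_i\mid A_i^\diff\rangle .
\]

\subsection{The Switching Signal}

\begin{enumerate}[label=\textbf{(A-\arabic*)},leftmargin=3.5em,start=2]
\item The signal $\sigma$ is an irreducible continuous-time Markov chain with transition rates $\lambda_{ij}\ge0$, $i\ne j$.
\end{enumerate}
Assumptions (A-1) and (A-2) hold throughout. We set $\lambda_{ii}=0$ and $q_i=\sum_j\lambda_{ij}$. The symbols $\Prob_i,\E_i$ refer to $\sigma(0)=i$, and $\cF_t$ is the history of $\sigma$ up to time $t$. We write $\E[Z;D]$ for the expectation of $Z$ times the indicator of the event $D$. Norms are Euclidean, and $K$ denotes a constant that does not depend on time and may change from line to line.

The transition matrix $\Phi(t,s)$ is the product of the flows and projectors met in $(s,t]$, multiplied on the right by $\Pi_{\sigma(s)}$. Let $N(s,t)$ count the switches in $(s,t]$, and put $a=\max_i\|A_i^\diff\|$ and $b=\max\{1,\max_i\|\Pi_i\|\}$. All transition matrices within $[s,t]$ are bounded in norm by
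\[
\Gamma(s,t)=b^{1+N(s,t)}\me^{a(t-s)}.
\]
Since $N(0,t)$ is stochastically dominated by a Poisson variable, all moments of $N(0,t)$ and $\Gamma(0,t)$ are finite.

\section{Detectability Conditions}\label{sec:cond}

\subsection{Silent Trajectories}

Call $x\in\fC_{\sigma(s)}$ \emph{silent} on $[s,t]$ if
\[
\Phi(r,s)x\in\cU_{\sigma(r)}\ \text{ for all } r\in[s,t],\qquad H_{\sigma(t_k)}\Phi(t_k^-,s)x=0\ \text{ for all } t_k\in(s,t].
\]
These vectors form a random subspace $\cN(s,t)$. If $t>s$ is not a switching time, silence means $y_{(s,t]}=0$, and $(s,t]$-determinability means $\Phi(t,s)\cN(s,t)=\{0\}$. For $r\le s\le t$,
\begin{equation}\label{eq:concat}
x\in\cN(r,t)\iff x\in\cN(r,s)\ \text{ and }\ \Phi(s,r)x\in\cN(s,t).
\end{equation}

\begin{Definition}
Let $p>0$. System \eqref{eq:sys} is \emph{$p$-detectable} if, for all $i$ and all $x\in\fC_i$,
\[
g_p(t,i,x):=\E_i\big[\,|\Phi(t,0)x|^p\,;\,x\in\cN(0,t)\big]\longrightarrow0\quad\text{as }t\to\infty .
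\]
\end{Definition}

In this definition the state is fixed before the signal is drawn, and no rate is required. A noisy estimator faces more, since noise excites every direction, including the one that the future signal happens to hide. The relevant quantities are then
\[
M(s,t)=\sup\{|\Phi(t,s)x| : x\in\cN(s,t),\ |x|\le1\},\qquad h_p(t)=\max_i\E_i M(0,t)^p .
\]
By \eqref{eq:concat}, $M(r,t)\le M(r,s)M(s,t)$. The Markov property shows that the locally bounded function $h_p$ is submultiplicative, so that
\begin{equation}\label{eq:omega}
\omega_p:=\lim_{t\to\infty}\tfrac1t\log h_p(t)=\inf_{t>0}\tfrac1t\log h_p(t)\in[-\infty,\infty).
\end{equation}
The next result says that choosing the state with hindsight does not increase the exponent.

\begin{Proposition}\label{prop:uniform}
For $p>0$ and $\alpha\in\R$ the following are equivalent:
\begin{enumerate}[label=(\roman*)]
\item $\omega_p<\alpha$;
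\item $\lim_{t\to\infty}\me^{-\alpha t}g_p(t,i,x)=0$ for all $i$ and $x\in\fC_i$;
\item $\liminf_{t\to\infty}\me^{-\alpha t}g_p(t,i,x)=0$ for all $i$ and $x\in\fC_i$.
\end{enumerate}
In particular, $p$-detectability is equivalent to $\omega_p<0$.
\end{Proposition}

The proofs for this section are collected in \ref{app:proofs}.

\subsection{Eliminating the Switching Times}

The space $\cN(0,t)$ depends on the switching times. For a \emph{fixed} state, however, silence is almost surely determined by the order of the modes, and Proposition~\ref{prop:uniform} allows us to work with fixed states. For $\lambda_{ij}>0$ and a subspace $V\subseteq\cU_j$, define
\begin{equation}\label{eq:pre}
\cP_{ij}V=\big\langle\,\cU_i\cap\ker H_j\cap\Pi_j^{-1}V\ \big|\ A_i^\diff\big\rangle,
\end{equation}
where $\Pi_j^{-1}$ denotes the preimage. Here $\cU_i\cap\ker H_j$ is the locally unobservable space of \citet{TanwTren17}. A \emph{mode sequence} is a tuple $\bi=(i_0,\dots,i_k)$, $k\ge0$, with all $\lambda_{i_li_{l+1}}>0$. Put
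\[
\cP_\bi=\cP_{i_0i_1}\cdots\cP_{i_{k-1}i_k},\qquad V_\bi=\cP_\bi\,\cU_{i_k},
\]
and let $\bi(t)$ be the mode sequence of $\sigma$ on $[0,t]$.

\begin{Lemma}\label{lem:generic}
The inclusion $V_{\bi(t)}\subseteq\cN(0,t)$ always holds. For fixed $t\ge0$, $i$ and $x\in\fC_i$, the events $\{x\in\cN(0,t)\}$ and $\{x\in V_{\bi(t)}\}$ agree $\Prob_i$-almost surely.
\end{Lemma}

Let $\cG$ be the set of all pairs $(i_0,V_\bi)$. It is computed by starting from the pairs $(j,\cU_j)$ and repeatedly adding $(i,\cP_{ij}V)$ for each $(j,V)$ already found and each $i$ with $\lambda_{ij}>0$.

Suppose that $\cG$ is finite and that $p$ is even. Consider tuples $X=(X_{i,V})_{(i,V)\in\cG}$, where $X_{i,V}$ is a homogeneous polynomial of degree $p$ on $V$. On this finite-dimensional space define
\begin{equation}\label{eq:L}
(\cL_pX)_{i,V}(x)=DX_{i,V}(x)A_i^\diff x-q_iX_{i,V}(x)
+\sum_{\substack{(j,V')\in\cG:\ \lambda_{ij}>0,\\ \cP_{ij}V'=V}}\lambda_{ij}X_{j,V'}(\Pi_jx),\qquad x\in V.
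\end{equation}

\begin{Theorem}[Finite test]\label{thm:finite}
If $\cG$ is finite and $p$ is even, then, with $\max\emptyset=-\infty$,
\[
\boxed{\ \omega_p=\max\{\operatorname{Re}z : z\text{ is an eigenvalue of }\cL_p\}.\ }
\]
In this case \eqref{eq:sys} is $2$-detectable if, and only if, there is a tuple $X$ of positive definite quadratic forms such that all components of $\cL_2X$ are negative definite. The set $\cG$ is finite in each of the following cases:
\begin{enumerate}[label=(\alph*)]
\item all $E_i$ are invertible;
\item each mode has exactly one possible successor, in which case $|\cG|\le m(n+1)$;
\item every cycle of the transition graph contains a mode $i$ for which $A_i^\diff|_{\cU_i}$ is nonderogatory, i.e.\ has one Jordan block per eigenvalue.
\end{enumerate}
\end{Theorem}

Case (b) contains all two-mode DAEs. Case (c) contains all DAEs whose modes have simple finite eigenvalues, whatever their index and their output matrices. We claim no finite test when $\cG$ is infinite.

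\subsection{Switched ODEs}

Let $E_i=I$ for all $i$. For a nonempty set $S$ of modes, recall that $\cU_S$ is the largest subspace of $\bigcap_{i\in S}\ker C_i$ which is invariant under all $A_i$, $i\in S$. Let $A_{i,S}$ represent $A_i|_{\cU_S}$ in a fixed basis. Put $M^S(s,t)=\|\Phi(t,s)|_{\cU_S}\|$ if $\sigma$ stays in $S$ on $[s,t]$, and $M^S(s,t)=0$ otherwise. Define $\omega_p(S)$ as in \eqref{eq:omega}, with $M^S$ in place of $M$.

\begin{Theorem}[Subset test]\label{thm:ode}
For a switched ODE and every $p>0$,
\[
\boxed{\ \omega_p=\max_S\omega_p(S).\ }
\]
The system is $2$-detectable if, and only if, for every $S$ with $\cU_S\ne\{0\}$ there are matrices $X_i\succ0$, $i\in S$, with
\begin{equation}\label{eq:lmi}
\boxed{\ A_{i,S}^\top X_i+X_iA_{i,S}-q_iX_i+\sum_{j\in S}\lambda_{ij}X_j\prec0,\qquad i\in S.\ }
\end{equation}
\end{Theorem}

Note that $q_i$ in \eqref{eq:lmi} includes the transitions which leave $S$. The set of all modes corresponds to weak detectability. The proper subsets supply the missing conditions, and they account for the difficulty of the problem.

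\begin{Corollary}\label{cor:conp}
Deciding $2$-detectability of a switched ODE with rational matrices and rates is coNP-complete.
\end{Corollary}

\begin{Remark}
The reduction relies on the holding times having densities. Let one planar mode be an unmeasured rotation with unit speed, and let a second one be $\dot x=0$, $y=x_1$. Then $\cU_{\{1,2\}}=\{0\}$, yet $(0,1)^\top$ is silent forever if the first mode always lasts for the time $\pi$.
\end{Remark}

\subsection{Illustrative Examples}\label{sec:examples}

In both examples $n=3$, $\theta>0$, and $e_1,e_2,e_3$ are the unit vectors.

\emph{A system without a Luenberger observer.} Consider the switched ODE with
\[
A_1=\theta I+e_1e_2^\top,\quad C_1=e_1^\top,\qquad A_2=\theta I+e_1e_3^\top,\quad C_2=0 .
\]
Here $\cU_{\{1\}}=\operatorname{span}e_3$, $\cU_{\{2\}}=\R^3$ and $\cU_{\{1,2\}}=\{0\}$, so $\omega_p=p\theta-\min\{q_1,q_2\}$. The system is weakly detectable for all rates, and $2$-detectable exactly when $2\theta<\min\{q_1,q_2\}$. Mode-dependent gains $L_1,L_2$ never work. Indeed, a vector $\ell\ne0$ orthogonal to $e_1$ and $L_1$ satisfies $\ell^\top(A_i-L_iC_i)=\theta\ell^\top$ for $i=1,2$.

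\emph{A system observed through impulses only.} Take three modes with $\lambda_{ij}=\lambda$ for $i\ne j$. In all of them $\dot x_1=\theta x_1$, and
\[
\text{mode 1: }\ \dot x_2=x_1,\ \ 0=x_3;\qquad\qquad\text{modes 2 and 3: }\ \dot x_2=x_3,\ \ 0=x_2 .
\]
The output is $y=x_3$ in mode 2 and $y=0$ otherwise. Thus a capacitor is charged in mode 1 and discharged in the other two, and only the discharge in mode 2 is measured. The output vanishes except for the impulse $-x_2(t^-)\delta_t$ at a transition $1\to2$.

By \eqref{eq:pre}, a consistent state with $x_1\ne0$ lies in $V_\bi$ exactly when $\bi$ avoids this transition, and it grows like $\me^{\theta t}$. A state with $x_1=0$ is annihilated by the first switch. The adjacency matrix of the five remaining transitions has characteristic polynomial $(z+1)(z^2-z-1)$. Proposition~\ref{prop:uniform} and Lemma~\ref{lem:generic} give
\[
\omega_p=p\theta-\tfrac{3-\sqrt5}{2}\,\lambda .
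\]
The system is therefore $2$-detectable exactly when $\lambda>(3+\sqrt5)\theta$. For this DAE the threshold comes from avoiding a transition, and not from avoiding a set of modes.

\section{Design of State Estimators}\label{sec:design}

An \emph{estimator} is any measurable rule which computes $\widehat x(t)$ from $\sigma$ and the measurements on $[0,t]$. It may be nonlinear and have unlimited memory. Besides the noise-free system we consider
\begin{equation}\label{eq:noise}
\begin{aligned}
dx&=A_\sigma^\diff x\,dt+G_\sigma\,d\mathbf w, & x(t_k)&=\Pi_{\sigma(t_k)}x(t_k^-),\\
dz&=C_\sigma x\,dt+d\mathbf v, & \eta_k&=H_{\sigma(t_k)}x(t_k^-)+\boldsymbol\nu_k ,
\end{aligned}
\end{equation}
where $z$ and the impulse coefficients $\eta_k$ are measured.
\begin{enumerate}[label=\textbf{(A-\arabic*)},leftmargin=3.5em,start=3]
\item $\im G_i=\fC_i$ for all $i$. The processes $\mathbf w,\mathbf v$ are standard Wiener processes, the $\boldsymbol\nu_k$ are standard Gaussian vectors, the initial mode is fixed, and $x(0)$ is Gaussian in $\fC_{\sigma(0)}$ with covariance $P(0)\succeq0$. These objects and $\sigma$ are mutually independent.
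\end{enumerate}
The process noise thus acts on the whole differential part and is never differentiated.

\subsection{A System Copy with Resets}

Fix $T>0$ and $\mu>0$. Almost surely, no multiple of $T$ is a switching time. For $s=kT$ define the Gramian
\[
W_k=\int_s^{s+T}\Phi(t,s)^\top C_\sigma^\top C_\sigma\Phi(t,s)\,dt+\sum_{s<t_l<s+T}\Phi(t_l^-,s)^\top H_{\sigma(t_l)}^\top H_{\sigma(t_l)}\Phi(t_l^-,s).
\]
Let $\widehat x$ be a consistently initialized noise-free copy of the system, with output mismatches $dz^e=C_\sigma\widehat x\,dt-dz$ and $\eta_l^e=H_{\sigma(t_l)}\widehat x(t_l^-)-\eta_l$. At time $s+T$ we subtract from $\widehat x$ the vector
\begin{equation}\label{eq:reset}
\xi_{k+1}=\Phi(s+T,s)(\mu I+W_k)^{-1}\Big(\int_s^{s+T}\Phi(t,s)^\top C_\sigma^\top dz^e+\sum_{s<t_l<s+T}\Phi(t_l^-,s)^\top H_{\sigma(t_l)}^\top\eta_l^e\Big).
\end{equation}
The observer does not wait for a determinable interval. The parameter $\mu$ bounds the gain on windows which carry little information.

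\begin{Theorem}[Optimal exponent]\label{thm:observer}
Let $p>0$, $\alpha\in\R$ and $e=\widehat x-x$.
\begin{enumerate}[label=(\roman*)]
\item If some estimator achieves $\me^{-\alpha t}\E_i|e(t)|^p\to0$ in the noise-free system, for all $i$ and all $x(0)\in\fC_i$, then $\alpha>\omega_p$.
\item If $\alpha>\omega_p$, there are $T,\mu$ for which the observer \eqref{eq:reset} achieves $\E_i|e(t)|^p\le K\me^{\alpha t}|e(0)|^p$ in the noise-free system. If moreover $\alpha\le0$, the same observer achieves $\sup_t\E|e(t)|^p<\infty$ under (A-3).
\end{enumerate}
\end{Theorem}

\begin{proof}
(i) On the event $\{x\in\cN(0,t)\}$, the initial states $x$ and $0$ produce the same measurements and hence the same estimate. On this event $|\Phi(t,0)x|$ is at most the sum of the two error norms. Therefore $\me^{-\alpha t}g_p(t,i,x)\to0$, and Proposition~\ref{prop:uniform} applies.

(ii) Let $e_k=e(kT)$ be the error after the reset. Without noise the bracket in \eqref{eq:reset} equals $W_ke_k$. Hence
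\begin{equation}\label{eq:error}
e_{k+1}=F_ke_k+\zeta_k,\qquad F_k=\mu\,\Phi(s+T,s)(\mu I+W_k)^{-1},
\end{equation}
where $\zeta_k$ collects the noise of the window. The matrix $\mu(\mu I+W_0)^{-1}$ has norm at most one and converges, as $\mu\downarrow0$, to the orthogonal projector onto $\ker W_0=\Pi_{\sigma(0)}^{-1}\cN(0,T)$. Thus $\|F_0\|\le\Gamma(0,T)$ and $\lim_{\mu\downarrow0}\|F_0\|\le bM(0,T)$. Choose $T$ with $b^ph_p(T)<2^{-p-1}\me^{\alpha T}$. By dominated convergence and the Markov property, there is $\mu>0$ with
\begin{equation}\label{eq:contract}
\E\big[\|F_k\|^p\mid\cF_{kT}\big]\le2^{-p-1}\me^{\alpha T}\quad\text{for all }k.
\end{equation}
Without noise this gives $\E_i|e_k|^p\le\me^{\alpha kT}|e_0|^p$. Between resets $|e(t)|\le\Gamma(s,s+T)|e_k|$, and the first claim follows.

With noise, put $\tilde x(t)=\int_s^t\Phi(t,r)G_\sigma\,d\mathbf w(r)$, so that $e(t)=\Phi(t,s)e_k-\tilde x(t)$ within the window. Given $\sigma$, the vector $\tilde x(t)$ is centered Gaussian with root mean square at most $K\Gamma(s,s+T)$. By \eqref{eq:reset}, given $\sigma$, the vector $\zeta_k$ is centered Gaussian and independent of $e_k$, and its covariance $\Sigma_k$ satisfies
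\begin{equation}\label{eq:Sigma}
\|\Sigma_k\|^{1/2}\le K\big(1+N(s,s+T)\big)\Gamma(s,s+T)^3 .
\end{equation}
The conditional moments of the right-hand side given $\cF_s$ are bounded by constants. Moreover $e_k$ depends on $\sigma$ only through $\cF_s$. For $\alpha\le0$, \eqref{eq:error} and \eqref{eq:contract} therefore yield $\E|e_{k+1}|^p\le\frac12\E|e_k|^p+K$. Finally, $\E|e(t)|^p\le K(1+\E|e_k|^p)$ within the window.
\end{proof}

\subsection{The Optimal Filter}

Given $\sigma$, the model \eqref{eq:noise} is linear and Gaussian. The conditional law of $x(t)$ is therefore Gaussian, and its mean is computed by the Kalman--Bucy filter with discrete updates \citep{Jazw70}. Its covariance satisfies $\im P(t)\subseteq\fC_{\sigma(t)}$ and
\begin{equation}\label{eq:riccati}
\begin{aligned}
\dot P&=A_i^\diff P+P(A_i^\diff)^\top+G_iG_i^\top-PC_i^\top C_iP&&\text{in mode }i,\\
P(t_k)&=\Pi_j(I-LH_j)P(t_k^-)\Pi_j^\top&&\text{at a switch to }j,
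\end{aligned}
\end{equation}
with $L=P(t_k^-)H_j^\top(I+H_jP(t_k^-)H_j^\top)^{-1}$. The filter gains are $PC_i^\top$ and $\Pi_jL$. Let $\cR_{t,s}(Q)$ be the solution of \eqref{eq:riccati} at time $t$ with $P(s)=Q$.

\begin{Theorem}[Existence of estimators]\label{thm:main}
Assume (A-1)--(A-3), with any fixed initial mode and $P(0)$, and let $p>0$. The following are equivalent:
\begin{enumerate}[label=(\alph*)]
\item system \eqref{eq:sys} is $p$-detectable, i.e.\ $\omega_p<0$;
\item some estimator achieves $\E_i|e(t)|^p\to0$ in the noise-free system, for all $i$ and all $x(0)\in\fC_i$;
\item some estimator achieves $\sup_t\E|e(t)|^p<\infty$ in the model \eqref{eq:noise};
\item $\sup_t\E\|P(t)\|^{p/2}<\infty$.
\end{enumerate}
If they hold and $\im P(0)=\fC_{\sigma(0)}$, then the Kalman--Bucy filter applied to noise-free data satisfies $\E|e(t)|^p\le K\me^{-\eps t}|e(0)|^p$ for some $\eps>0$.
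\end{Theorem}

For a switched ODE, the mean covariance is thus bounded exactly when all the inequalities \eqref{eq:lmi} are feasible. At the threshold $\omega_2=0$ it is unbounded.

\begin{proof}
Theorem~\ref{thm:observer} gives (a)$\Leftrightarrow$(b) and (a)$\Rightarrow$(c).

\emph{(c)$\Rightarrow$(d).} If $P(t)\ne0$, the component of $x(t)$ along a leading unit eigenvector of $P(t)$ has conditional density at most $(2\pi\|P(t)\|)^{-1/2}$. Every estimate misses it by more than $\frac12\|P(t)\|^{1/2}$ with conditional probability at least $\frac12$. Hence $\E\|P(t)\|^{p/2}\le2^{p+1}\E|e(t)|^p$.

\emph{(d)$\Rightarrow$(a).} We use Lemma~\ref{lem:riccati} of \ref{app:lemmas}. Since $P(t+1)\succeq\cR_{t+1,1}(0)$ and every mode has positive probability at time $1$, the expectations $\E_i\|\cR_{t,0}(0)\|^{p/2}$ are bounded in $t$ for every $i$. Now let $\sigma$ be the stationary chain on $\R$, with marginal law $(\pi_i)$. The matrices $Q_t=\cR_{0,-t}(0)$ increase with $t$. By monotone convergence their limit
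\begin{equation}\label{eq:Pinf}
P_\infty=\lim_{t\to\infty}\cR_{0,-t}(0)
\end{equation}
is almost surely finite, with $\E\|P_\infty\|^{p/2}<\infty$. Dominated convergence gives $\E\|Q_{t+1}-Q_t\|^{p/2}\to0$.

Fix $i$ and a unit vector $x\in\fC_i$. If $\sigma\equiv i$ on $[-t-1,-t]$ and $x\in\cN(-t,0)$, then Lemma~\ref{lem:riccati} gives
\[
Q_{t+1}\succeq\cR_{0,-t}(c\,xx^\top)=Q_t+c\,\Phi(0,-t)xx^\top\Phi(0,-t)^\top .
\]
By the Markov property, $c^{p/2}\pi_i\me^{-q_i}g_p(t,i,x)\le\E\|Q_{t+1}-Q_t\|^{p/2}$, and (a) follows.

\emph{Exponential convergence of the filter.} Choose $c_0>0$ such that $G_iG_i^\top$ dominates $c_0$ times the orthogonal projector onto $\fC_i$, for all $i$. Choose $v(0)=K|e(0)|^2$ with $e(0)e(0)^\top\preceq v(0)P(0)$, and put
\[
v(t)=v(0)\exp\Big(-\int_0^t\frac{c_0\,dr}{1+\|P(r)\|}\Big),\qquad \Delta=vP-ee^\top .
\]
In mode $i$ we have $\dot e=\tilde Ae$ with $\tilde A=A_i^\diff-PC_i^\top C_i$, and so
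\[
\dot\Delta=\tilde A\Delta+\Delta\tilde A^\top+v\Big(G_iG_i^\top+PC_i^\top C_iP-\frac{c_0P}{1+\|P\|}\Big).
\]
The last term is positive semidefinite. At a switch, $\Delta$ is replaced by $\tilde J\Delta\tilde J^\top+v\,\Pi_jLL^\top\Pi_j^\top$ with $\tilde J=\Pi_j(I-LH_j)$. Hence $\Delta\succeq0$ at all times, and
\begin{equation}\label{eq:eP}
|e(t)|^2\le v(t)\|P(t)\| .
\end{equation}

Take $T,\mu$ satisfying \eqref{eq:contract} with $\alpha=0$. The filter does at least as well as one window of \eqref{eq:reset} started from the filter's estimate. Thus $P(kT+T)\preceq F_kP(kT)F_k^\top+\Sigma_k$. For $d_k=\|P(kT)\|^{p/2}$, \eqref{eq:contract} and \eqref{eq:Sigma} give a constant $c_1>0$ with
\[
\E[d_{k+1}\mid\cF_{kT}]\le\tfrac12d_k+c_1 .
\]
The sequence $r_k=v(kT)^{p/2}$ is nonincreasing. If $d_k\le4c_1$ and the window contains no switch, then $\|P\|$ is bounded on the window by a constant. Hence there is $\rho\in(0,1)$ with $\E[r_{k+1}\mid\cF_{kT}]\le\rho r_k$ on $\{d_k\le4c_1\}$. Put $\gamma=(1-\rho)/(2c_1)$ and $Z_k=r_k(1+\gamma d_k)$. Then
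\[
\E[Z_{k+1}\mid\cF_{kT}]\le
\begin{cases}
r_k\big(\frac{1+\rho}2+\frac12\gamma d_k\big)\le\frac{1+\rho}{2}\,Z_k,& d_k\le4c_1,\\[3pt]
r_k\big(1+\frac34\gamma d_k\big)\le\frac{1+3\gamma c_1}{1+4\gamma c_1}\,Z_k,& d_k>4c_1 .
\end{cases}
\]
So $\E Z_k$ decays geometrically. By \eqref{eq:eP} and Lemma~\ref{lem:riccati}(i), $\E|e(t)|^p\le K\,\E Z_k$ for $kT\le t\le kT+T$.
\end{proof}

\subsection{The Tail of the Covariance}

Let $\kappa=\sup\{p>0:\omega_p<0\}$, with $\sup\emptyset=0$. For ODEs, Theorem~\ref{thm:ode} expresses $\kappa$ through the subsets of modes. It plays the role that the exponent of \citet{Kest73} has for random affine recursions.

\begin{Theorem}\label{thm:tail}
System \eqref{eq:sys} is $p$-detectable exactly for $0<p<\kappa$. If (A-3) holds and $0<\kappa<\infty$, then the stationary covariance \eqref{eq:Pinf} satisfies
\[
\lim_{r\to\infty}\frac{\log\Prob(\|P_\infty\|^{1/2}>r)}{\log r}=-\kappa .
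\]
\end{Theorem}

\begin{proof}
By \eqref{eq:omega}, $\omega_p<0$ means that $h_p(T)<1$ for some $T>0$. This condition is open in $p$ by dominated convergence, and passes to smaller $p$ by Jensen's inequality. This proves the first claim. The proof of Theorem~\ref{thm:main} gives $\E\|P_\infty\|^{p/2}<\infty$ for $p<\kappa$, so the upper limit is at most $-\kappa$.

For $r\ge1$ let $\tau_r=\inf\{t:M(0,t)>r\}$ and $\psi(r)=\max_i\Prob_i(\tau_r<\infty)$. The function $M(0,\cdot)$ is right-continuous, is continuous between switches, and grows at most by the factor $b$ at a switch. Thus $r\le M(0,\tau_r)\le br$ when $\tau_r<\infty$, and the strong Markov property gives $\psi(brr')\le\psi(r)\psi(r')$ for $r,r'\ge1$.

Suppose that $\psi(R/b)<R^{-\kappa}$ for some $R>b$. Since $\psi(R^k/b)\le\psi(R/b)^k$, the variable $\sup_tM(0,t)$ then has a finite $\kappa$-th moment. As $\kappa>0$, we also have $M(0,t)\to0$ in probability. Dominated convergence gives $h_\kappa(t)\to0$, contradicting the first claim. Therefore $\psi(r)\ge(br)^{-\kappa}$ for all $r>1$.

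Below, $c_2,\dots,c_5$ are positive constants and $r$ is large. Given $\tau_r<\infty$, there is no switch in $(\tau_r,\tau_r+1]$ with probability at least $\min_j\me^{-q_j}$, and then $M(0,\lceil\tau_r\rceil)\ge\me^{-a}r$. So, for some $i$,
\[
\sum_{k\ge0}\Prob_i\big(M(0,k)\ge\me^{-a}r\big)\ge c_2r^{-\kappa}.
\]
For a fixed $p<\kappa$, the $k$-th term is at most $h_p(k)$, which decays exponentially. The terms with $k>K\log r$ therefore add up to at most $\frac12c_2r^{-\kappa}$ if $K$ is large. Hence one term, with index $k$ say, is at least $c_3r^{-\kappa}/\log r$. If $\sigma\equiv i$ on $[-1,0]$, Lemma~\ref{lem:riccati} gives $\|\cR_{k,-1}(0)\|\ge cM(0,k)^2$. By stationarity and monotonicity, $\Prob(\|P_\infty\|^{1/2}\ge c_4r)\ge c_5r^{-\kappa}/\log r$.
\end{proof}

\section{Stabilization by Output Feedback}\label{sec:control}

We return to the noise-free system and assume that the input acts on the differential part, i.e.\ $B_i=E_iB_i^\diff$ with $\im B_i^\diff\subseteq\fC_i$. This always holds for ODEs. Then $\dot x=A_i^\diff x+B_i^\diff u$ in mode $i$, and the formulas for jumps and impulses are unchanged. In orthonormal bases of the consistency spaces, let $\bar A_i$, $\bar B_i$ and $\bar\Pi_{ij}$ represent $A_i^\diff|_{\fC_i}$, $B_i^\diff$ and $\Pi_j|_{\fC_i}$.

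A \emph{controller} is a measurable causal rule which computes a locally square integrable $u$ from $\sigma$ and $y$, such that the closed loop has a unique solution on every interval $[0,t]$. It is \emph{stabilizing} if $\E_i\int_0^\infty(|x|^2+|u|^2)\,dt<\infty$ for all $i$ and all $x(0)\in\fC_i$.

\begin{Corollary}
Under the above assumption on the $B_i$, a stabilizing controller exists if, and only if, $\omega_2<0$ and there are matrices $Y_i\succ0$ with
\begin{equation}\label{eq:stab}
\bar A_iY_i+Y_i\bar A_i^\top-q_iY_i-\bar B_i\bar B_i^\top+\sum_j\lambda_{ij}Y_i\bar\Pi_{ij}^\top Y_j^{-1}\bar\Pi_{ij}Y_i\prec0,\qquad i=1,\dots,m.
\end{equation}
In that case a linear controller makes $\E_i|x(t)|^2$ decay exponentially.
\end{Corollary}

Schur complements turn \eqref{eq:stab} into linear matrix inequalities, so the whole condition is a finite test when $\cG$ is finite.

\begin{proof}
\emph{Necessity.} Let $x^0$ be the closed-loop solution starting at $0$. On $\{x\in\cN(0,t)\}$, the function $x^0+\Phi(\cdot,0)x$ solves the closed loop on $[0,t]$ with the same input and output. By uniqueness it is the solution starting at $x$. Hence $\int_0^\infty g_2(t,i,x)\,dt<\infty$, and $\omega_2<0$ by Proposition~\ref{prop:uniform}(iii).

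The rest is the linear-quadratic argument of \citet{JiChiz90}, with jumps included. Consider
\[
\dot X_i=\bar A_i^\top X_i+X_i\bar A_i-q_iX_i-X_i\bar B_i\bar B_i^\top X_i+\sum_j\lambda_{ij}\bar\Pi_{ij}^\top X_j\bar\Pi_{ij}+I,\qquad X_i(0)=0 .
\]
Completing the square shows that $x^\top X_i(t)x$ is the least value of $\E_i\int_0^t(|x|^2+|u|^2)$ over inputs adapted to $\sigma$. These values increase with $t$ and are bounded by the cost of the given controller. So the solution exists globally and converges to an equilibrium with $X_i\succ0$. For $Y_i=X_i^{-1}$ the left-hand side of \eqref{eq:stab} equals $-Y_i^2$.

\emph{Sufficiency.} By \eqref{eq:stab}, the forms $x^\top Y_i^{-1}x$ are a strict stochastic Lyapunov function for the feedback $u=-\bar B_\sigma^\top Y_\sigma^{-1}x$. The closed-loop transition matrix therefore decays exponentially in mean square. Apply this feedback to the estimate of Theorem~\ref{thm:observer}(ii), with $\omega_2<\alpha<0$ and the copy driven by $u$. The error $e$ does not depend on $u$. Variation of constants, Minkowski's inequality and the Markov property give, for some $\eps>0$,
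\[
(\E_i|x(t)|^2)^{1/2}\le K\me^{-\eps t}|x(0)|+K\int_0^t\me^{-\eps(t-s)}(\E_i|e(s)|^2)^{1/2}ds .
\]
Hence $x$ and $u$ decay exponentially in mean square.
\end{proof}

\section{Conclusions}

Under observed Markovian switching in continuous time, decay of the silent trajectories is necessary and sufficient for estimating the state of a switched DAE in a given moment. The randomness of the switching times reduces the mean-square problem to linear algebra for all switched ODEs, and for DAEs with a cyclic mode order or nonderogatory unobservable dynamics. When the recursion \eqref{eq:pre} generates infinitely many subspaces, the results of Sections~\ref{sec:design} and \ref{sec:control} remain valid, but they do not come with a finite test. Signals which are hidden from the observer, or which depend on the state, are not covered.

\appendix

\section{Detailed Proofs}\label{app:proofs}

\begin{proof}[Proof of Proposition~\ref{prop:uniform}]
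Since $g_p(t,i,x)\le h_p(t)|x|^p$, (i) implies (ii), which implies (iii). Assume (iii).

\emph{Step 1: uniformity over deterministic states.} Let $f(t)$ be the supremum of $g_p(t,i,x)$ over $i$ and $x\in\fC_i$ with $|x|\le1$. By \eqref{eq:concat} and the Markov property,
\[
g_p(t,i,x)\le g_p(s,i,x)f(t-s),\qquad0\le s\le t .
\]
As $\cN(0,s)$ is closed, the reverse Fatou lemma shows that $g_p(s,i,\cdot)$ is upper semicontinuous. For each $i$ and each unit vector $x\in\fC_i$ there is $s\ge1$ with $\me^{-\alpha s}g_p(s,i,x)<\frac12$, and this inequality persists near $x$. By compactness, finitely many times $s$, all in some interval $[1,\ell]$, suffice for all unit vectors. Thus $\tilde f(t)=\me^{-\alpha t}f(t)$ satisfies
\[
\tilde f(t)\le\tfrac12\sup_{1\le s\le\ell}\tilde f(t-s),\qquad t\ge\ell .
\]
Since $f$ is locally bounded, induction on $\lfloor t\rfloor$ gives $\tilde f(t)\le K2^{-t/\ell}$. Hence $f(t)\le K\me^{\beta t}$ for some $\beta<\alpha$.

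\emph{Step 2: states chosen with hindsight.} For a subspace $V$, define $M_V(s,t)$ like $M(s,t)$, with $V\cap\cN(s,t)$ in place of $\cN(s,t)$. Let $f_d(t)$ be the supremum of $\E_iM_V(0,t)^p$ over $i$ and deterministic subspaces $V\subseteq\fC_i$ of dimension at most $d$. Then $f_0=0$ and $f_n=h_p$. We show by induction on $d$ that
\begin{equation}\label{eq:fd}
f_d(t)\le K(1+t)^d\me^{\beta t}\quad\text{for all integers }t\ge0,
\end{equation}
which gives $\omega_p\le\beta<\alpha$.

Fix $i$ and $V$. Let $\vartheta$ be the least integer $k\ge0$ with $V\not\subseteq\cN(0,k)$, or $\infty$ if there is none. On $\{\vartheta>k\}$ all vectors of a fixed orthonormal basis of $V$ are silent on $[0,k]$. Consequently
\[
\E_i[M_V(0,k)^p;\vartheta>k]\le d^{p+1}f(k).
\]
For $k\ge1$ we have $M_V(0,k)\le M_V(0,k-1)M(k-1,k)$ and $\{\vartheta=k\}\subseteq\{\vartheta>k-1\}$, so
\[
\E_i[M_V(0,k)^p;\vartheta=k]\le d^{p+1}f(k-1)h_p(1)\le K\me^{\beta k}.
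\]
For $k=0$ the left-hand side is at most one. On $\{\vartheta=k\}$ the subspace $V'=\Phi(k,0)(V\cap\cN(0,k))$ is determined by $\cF_k$ and has dimension at most $d-1$. Moreover $M_V(0,t)\le M_V(0,k)M_{V'}(k,t)$ for $t\ge k$. Conditioning on $\cF_k$ and summing over $k$ gives
\[
f_d(t)\le K\me^{\beta t}+K\sum_{k=0}^t\me^{\beta k}f_{d-1}(t-k),
\]
with constants independent of $i$ and $V$. This proves \eqref{eq:fd}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:generic}]
Let $\bi=(i_0,\dots,i_k)$. By \eqref{eq:pre}, a trajectory which starts in $V_\bi$ and follows $\bi$ lies in $V_{(i_l,\dots,i_k)}\subseteq\cU_{i_l}$ between the $l$-th switch and the next one, and it produces no output impulse. This proves the inclusion.

On $\{\bi(t)=\bi\}$ the first $k$ holding times have a joint density, and they determine whether $x$ is silent. There are countably many mode sequences. It therefore suffices to show that, for $x\notin V_\bi$, the holding times which make $x$ silent form a Lebesgue null set in $(0,\infty)^k$, and that $x$ is not silent if $k=0$.

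The case $k=0$ is clear. For $k\ge1$ put $\bi'=(i_1,\dots,i_k)$ and $U=\cU_{i_0}\cap\ker H_{i_1}\cap\Pi_{i_1}^{-1}V_{\bi'}$. The curve $\tau\mapsto\exp(A_{i_0}^\diff\tau)x$ is not contained in $U$, because its span is an invariant subspace containing $x\notin\langle U\mid A_{i_0}^\diff\rangle$. Being analytic, the curve meets $U$ for at most countably many $\tau$. For every other value of the first holding time, either silence is broken by the time of the first switch, or the state after this switch lies outside $V_{\bi'}$. Induction on $k$ and Fubini's theorem finish the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
Write $\cL_p=\cL'+\cL''$, where $\cL''$ is the sum in \eqref{eq:L}. Then
\[
(\me^{t\cL'}X)_{i,V}(x)=\me^{-q_it}X_{i,V}(\me^{A_i^\diff t}x),
\]
and iterated variation of constants gives
\[
\me^{t\cL_p}=\sum_{k\ge0}\ \int_{\tau_0+\dots+\tau_k=t,\ \tau_l\ge0}\me^{\tau_0\cL'}\cL''\me^{\tau_1\cL'}\cdots\cL''\me^{\tau_k\cL'}\,d\tau_0\cdots d\tau_{k-1}.
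\]
The $k$-th term is a sum over paths $(i_0,V_0),\dots,(i_k,V_k)$ in $\cG$ with $V_l=\cP_{i_li_{l+1}}V_{l+1}$. Each mode sequence and each terminal pair $(i_k,V_k)\in\cG$ determine exactly one such path. The scalar factors along the path form the density of this mode sequence and its holding times. Hence, for $x\in V$,
\begin{equation}\label{eq:FK}
(\me^{t\cL_p}X)_{i,V}(x)=\sum_{(j,V')\in\cG}\E_i\big[X_{j,V'}(\Phi(t,0)x);\ \sigma(t)=j,\ \cP_{\bi(t)}V'=V\big].
\end{equation}

The maps $\cP_{ij}$ are monotone and $V'\subseteq\cU_j$. On the event in \eqref{eq:FK} we thus have $V\subseteq V_{\bi(t)}\subseteq\cN(0,t)$. It follows that $\|\me^{t\cL_p}\|\le Kh_p(t)$, so the spectral abscissa of $\cL_p$ is at most $\omega_p$.

Conversely, let $X^0$ equal $|x|^p$ at the pairs $(j,\cU_j)$ and zero at all other pairs. By \eqref{eq:FK} and Lemma~\ref{lem:generic},
\[
g_p(t,i,x)=\sum_{V:\ (i,V)\in\cG,\ x\in V}(\me^{t\cL_p}X^0)_{i,V}(x).
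\]
By Proposition~\ref{prop:uniform}, every $\alpha$ above the spectral abscissa exceeds $\omega_p$. This proves the formula. By \eqref{eq:FK}, $\me^{t\cL_2}$ preserves positive semidefiniteness, and Lemma~\ref{lem:cone} gives the statement on quadratic forms.

It remains to prove finiteness.

(a) Here $\cP_{ij}V=\langle V\cap\ker C_i\mid A_i^\diff\rangle$. This map depends only on $i$, sends $V$ to a subspace of $V$, and sends $\R^n$ to $\cU_i$. Delete from the definition of $V_\bi$ all steps that leave the subspace unchanged. Then $V_\bi$ arises from $\R^n$ by at most $n$ applications of these $m$ maps.

(b) A mode sequence is determined by its first entry and its length. Since $\cP_{ij}\cU_j\subseteq\cU_i$ and the maps are monotone, $V_\bi$ decreases with the length. So each first entry gives at most $n+1$ subspaces.

(c) A nonderogatory operator has finitely many invariant subspaces, one for each monic real divisor of its minimal polynomial. Any $m+1$ consecutive entries of a mode sequence contain a cycle, and hence a mode $j$ for which $A_j^\diff|_{\cU_j}$ is nonderogatory. Every $V_\bi$ therefore arises by at most $m$ maps \eqref{eq:pre}, either from some $\cU_j$ or from one of finitely many invariant subspaces.
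\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ode}]
While $\sigma$ stays in $S$, all of $\cU_S$ is silent. So $M^S\le M$ and $\omega_p(S)\le\omega_p$.

For the converse take a real $\beta>\max_S\omega_p(S)$ and put $M^*=\max_SM^S$. Then $\E_iM^*(0,t)^p\le K\me^{\beta t}$ for all $i$. Fix $x\ne0$ and an integer $t\ge1$. Suppose that $\bi(t)=(i_0,\dots,i_k)$ and $x\in V_{\bi(t)}$, and put $V_l=V_{(i_l,\dots,i_k)}$. As there are no jumps,
\[
\{0\}\ne V_0\subseteq V_1\subseteq\dots\subseteq V_k .
\]
At most $n-1$ switches change this subspace. Call them exceptional.

If $(r,s]\subseteq(0,t]$ contains no exceptional switch, then all modes active on $[r,s]$ share one subspace $V_l$. It contains $\Phi(r,0)x$, is invariant under these modes, and is annihilated by their output matrices. It is therefore contained in $\cU_S$, where $S$ is the set of these modes. Thus $|\Phi(s,0)x|\le M^*(r,s)|\Phi(r,0)x|$.

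For $J\subseteq\{1,\dots,t\}$ with $|J|\le n-1$, remove the intervals $(l-1,l]$, $l\in J$, from $(0,t]$. At most $n$ intervals $(r,s]$ with integer endpoints remain. Let $\Lambda_J$ be the product of $M^*(r,s)$ over them. One choice of $J$ removes all exceptional switches, and for it $|\Phi(t,0)x|\le\me^{a(n-1)}\Lambda_J|x|$. For each fixed $J$, the Markov property gives $\E_i\Lambda_J^p\le K\me^{\beta t}$. Summing over $J$ and using Lemma~\ref{lem:generic}, we obtain
\[
g_p(t,i,x)\le K(1+t)^{n-1}\me^{\beta t}|x|^p .
\]
Proposition~\ref{prop:uniform}(iii) now gives $\omega_p\le\beta$, which proves the formula.

Finally let $\cL_S$ be the operator on the left of \eqref{eq:lmi}, acting on tuples of quadratic forms on $\cU_S$. The expansion used for \eqref{eq:FK} gives
\[
(\me^{t\cL_S}X)_i(x)=\E_i\big[X_{\sigma(t)}(\Phi(t,0)x);\ \sigma\text{ stays in }S\text{ on }[0,t]\big].
\]
The squared norm of $\Phi(t,0)|_{\cU_S}$ is comparable to the sum of $|\Phi(t,0)x|^2$ over a fixed basis of $\cU_S$. Hence $\omega_2(S)$ is the spectral abscissa of $\cL_S$, and Lemma~\ref{lem:cone} applies.
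\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:conp}]
A set $S$ with $\omega_2(S)\ge0$ certifies that the system is not $2$-detectable. The annihilator of $\cU_S$ is found by closing the rows of the $C_i$ under the $A_i$, $i\in S$, retaining at most $n$ independent rows. This computation, the construction of $\cL_S$, and the Routh--Hurwitz test take polynomial time. So the problem is in coNP.

For hardness we reduce from the clique problem \citep{Karp72}. Take a graph on $\{1,\dots,\ell\}$ and an integer $k$ with $2\le k\le\ell$. Use the modes $0,1,\dots,\ell$, the dimension $n=k+1$, and $A_i=\frac12(\ell-k+1)I$. Let $C_0=I$, and for $i\ge1$ let $C_i$ have the single nonzero row $(1,i,\dots,i^k)$. The nonzero rates are $\lambda_{ij}=1$ for adjacent vertices, $\lambda_{i0}=\ell-\deg i$ and $\lambda_{0i}=1$. The chain is irreducible, and $q_i=\ell$ for $i\ge1$.

By Vandermonde's determinant, $\cU_S\ne\{0\}$ exactly when $0\notin S$ and $|S|\le k$. For such $S$ we have $\omega_2(S)=\varrho(S)-(k-1)$, where $\varrho(S)$ is the spectral radius of the adjacency matrix of the induced subgraph. Now $\varrho(S)\le|S|-1$, with equality exactly for cliques. So the system fails to be $2$-detectable if, and only if, the graph has a clique of size $k$.
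\end{proof}

\section{Auxiliary Lemmas}\label{app:lemmas}

\begin{Lemma}\label{lem:riccati}
Assume $\im G_i=\fC_i$ for all $i$. Fix a switching signal, times $s\le t$, and $Q\succeq0$ with $\im Q\subseteq\fC_{\sigma(s)}$.
\begin{enumerate}[label=(\roman*)]
\item The map $\cR_{t,s}$ is monotone, and $\|\cR_{t,s}(Q)\|\le\Gamma(s,t)^2(\|Q\|+K(t-s))$.
\item If $x\in\cN(s,t)$, then $\cR_{t,s}(Q+xx^\top)=\cR_{t,s}(Q)+\Phi(t,s)xx^\top\Phi(t,s)^\top$.
\item There is $c>0$, depending only on the system matrices, such that $\cR_{s,s-1}(0)\succeq c\,xx^\top$ whenever $\sigma\equiv i$ on $[s-1,s]$, $x\in\fC_i$ and $|x|\le1$.
\end{enumerate}
\end{Lemma}

\begin{proof}
(i) The matrix $\cR_{t,s}(Q)$ is the least error covariance among linear estimators. Each such covariance has the form $FQF^\top+\Sigma$ and is monotone in $Q$. The bound is obtained by ignoring the measurements.

(ii) The trajectory $\chi(r)=\Phi(r,s)x$ satisfies $C_\sigma\chi=0$ and $H_{\sigma(t_k)}\chi(t_k^-)=0$. Adding $\chi\chi^\top$ to a solution of \eqref{eq:riccati} changes neither $PC_\sigma^\top$ nor $L$, and therefore gives another solution.

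(iii) Let $P(r)=\cR_{r,s-1}(0)$, and let $\Psi$ be the transition matrix of $A_i^\diff-PC_i^\top C_i$. Then $P(s)\succeq\int_{s-1}^s\Psi(s,r)G_iG_i^\top\Psi(s,r)^\top dr$. Continuity at $r=s$ shows that $\ker P(s)\subseteq\ker G_i^\top$, so $\im P(s)\supseteq\fC_i$. The matrix $P(s)$ depends only on $i$, which gives a uniform $c$.
\end{proof}

\begin{Lemma}\label{lem:cone}
Let $\cL$ be a linear operator on finite tuples of quadratic forms such that $\me^{t\cL}$ preserves positive semidefiniteness for $t\ge0$. Then $\me^{t\cL}\to0$ if, and only if, there is $X\succ0$ with $\cL X\prec0$.
\end{Lemma}

\begin{proof}
This is the standard Lyapunov argument. If $\me^{t\cL}\to0$, take $X=\int_0^\infty\me^{t\cL}I\,dt$. Conversely, $\cL X\preceq-\eps X$ for some $\eps>0$, and hence $0\preceq\me^{t\cL}X\preceq\me^{-\eps t}X$. Every tuple lies between two multiples of $X$, so $\me^{t\cL}\to0$.
\end{proof}

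\end{document}
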